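\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bfseries Ordinal Patterns on Irregular Point Clouds: Non-degeneracy and a
Central Limit Theorem up to the Critical Embedding Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

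\begin{document}
\maketitle

\begin{abstract}
We study the counts of the $m!$ ordinal patterns formed by nearest neighbours in a
planar cloud of $n$ sites. Micali, Garn\'es-Galindo, Matilla-Garc\'ia and
Ruiz-Mar\'in stated a central limit theorem for these counts with $m$ fixed. We let
$m$ grow. For almost every randomly sampled cloud, and for a class of mixing fields
that contains Gaussian spatial autoregressions, the standardised count vector is
within $n^{o(1)}\sqrt{m!/n}$ of the normal law, uniformly over rotated rectangles
and centred balls. Under spatial independence the factor $n^{o(1)}$ is a power of
$\log n$, the rate is optimal up to such a power, and we determine the largest
admissible $m$ up to an additive constant. The main step is a lower bound on the
covariance matrix in all directions at once, conditionally on the locations. Some
hypothesis on the cloud is indispensable, because the matrix can be singular under
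the assumptions of the earlier theorem. For fixed $m$ and almost every cloud, we
obtain the conclusion of that theorem with one of its mixing hypotheses removed and
the other weakened.
\end{abstract}

\section{Introduction}

An ordinal pattern records how a few neighbouring measurements are ordered and
forgets their values \citep{BP}. Pattern frequencies therefore give
distribution-free tests of dependence. The user has to choose the length $m$ of the
patterns. Longer patterns see more of the local structure, but there are $m!$ of
them, and at some point the normal approximation behind the test must break down.
This paper locates that point for irregularly spaced data.

Suppose that a real variable $X_s$ is observed at each site $v_s$ of a cloud
$\V_n=\{v_1,\dots,v_n\}\subset\R^2$. The hypothesis of spatial independence is
\[
\mathcal H_0:\quad X_1,\dots,X_n\ \text{are i.i.d.\ with a continuous distribution.}
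\]
\citet{MGMR} test it by attaching to each site the pattern formed with its $m-1$
nearest neighbours. Their main result, Theorem~1, concerns a fixed $m$ and a field
that is strongly mixing on the nearest-neighbour graph in the sense of \citet{KMS}.
It asserts that the covariance matrix $\Sigma_n$ of the pattern counts is positive
definite and that the standardised counts are asymptotically normal. No rate is
given.

The difficulty in letting $m$ grow lies in $\Sigma_n$. Patterns at nearby sites
share observations, and this can force linear relations among the counts. For time
series, the six patterns of length three have only four asymptotic degrees of
freedom \citep{Bandt}. Such relations also occur on point clouds that satisfy all
the hypotheses of \citet{MGMR}; see Remark~\ref{rem:singular}. Stochastic geometry
offers variance lower bounds for nearest-neighbour functionals \citep{AB,ST}, but
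they treat a fixed number of neighbours and of functionals, and they draw their
variance from the randomness of the locations. Here the locations are held fixed
and the number of functionals may be almost $n$.

Gaussian approximation in growing dimension is well developed. For independent
summands, \citet{CCK} obtain nearly optimal bounds over rectangles, which cover
multinomial vectors with almost $n$ cells, and \citet{FK24} treat balls. Dependency
graphs are studied by \citet{FK21} and \citet{CCW}, finitely dependent sequences by
\citet{BKR}, and network dependence by \citet{SZ}. These results do not tell us
whether $\Sigma_n$ is invertible, or how large the summands become after
multiplication by $\Sigma_n^{-1/2}$.

We settle both questions for randomly sampled clouds. Under $\mathcal H_0$, the
variance of every linear combination of the counts is within a power of $m$ of its
value for $n$ independent patterns. For mixing fields whose pattern probabilities
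are within a factor $e^{O(m)}$ of uniform, the loss in the lower bound is
$e^{O(m)}$. This leads to a central limit theorem with error $n^{o(1)}\sqrt{m!/n}$,
and to a matching failure result. As far as we know, no earlier limit theorem for
these statistics allows $m\to\infty$.

Section~\ref{sec:frame} fixes the notation, and Section~\ref{sec:clt} states the
limit theorem and its converse. The covariance bounds are in Section~\ref{sec:cov},
the resulting test is in Section~\ref{sec:test}, and Section~\ref{sec:concl}
discusses what is left open. The main proofs are in the appendices.

\section{Mathematical Framework}\label{sec:frame}

The sites are distinct, and we identify $v_s$ with its label $s$. Let
$2\le m\le n$ be the \emph{embedding dimension}. The block
$B(s)=(s,s_1,\dots,s_{m-1})$ lists $s$ and its $m-1$ nearest neighbours by
increasing Euclidean distance, with ties broken by any fixed rule. The graph $G_n$
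joins $s$ to the other members of $B(s)$. Its path distance $d_n$ is infinite
between different components, and $\V_n(s;h):=\{t:d_n(s,t)\le h\}$.

Let $\Pi_s\in\mathcal S_m=\{\pi_1,\dots,\pi_{m!}\}$ be the permutation that sorts
$X_{B(s)}$, equal values being ordered by their labels. Put $p:=m!-1$ and
\[
\mathbf Y_s:=\bigl(\mathbf 1\{\Pi_s=\pi_i\}\bigr)_{i\le p},\qquad
S_n:=\sum_s(\mathbf Y_s-\E\mathbf Y_s),\qquad
\Sigma_n:=\Var(S_n),\qquad W_n:=\Sigma_n^{-1/2}S_n .
\]
The symbols $\PP$, $\E$ and $\Var$ always refer to a given cloud.

Let $Z$ be standard normal in $\R^p$, with law $\Phi$. Let $\mathcal C$ consist of
the closed balls centred at the origin and the images under orthogonal maps of
products of closed intervals. The intervals may be unbounded, single points or
empty. We measure the approximation error by
\[
K_n:=\sup_{x\in\R^p}\bigl|\PP(W_n\le x)-\PP(Z\le x)\bigr|
\quad\le\quad
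\Delta_n:=\sup_{A\in\mathcal C}\bigl|\PP(W_n\in A)-\Phi(A)\bigr| ,
\]
and set $K_n=\Delta_n=1$ if $\Sigma_n$ is singular. The limit asserted in
\citet[Theorem~1]{MGMR} is $K_n\to0$.

Let $\Lambda_n\in[1,\infty]$ be the smallest number such that
\begin{equation}\label{eq:Lambda}
\frac1{\Lambda_n\,m!}\le\PP(\Pi_s=\pi)\le\frac{\Lambda_n}{m!}
\qquad\text{for all }s\text{ and }\pi .
\end{equation}
Under $\mathcal H_0$ we have $\Lambda_n=1$. Condition (Eig) of \citet{MGMR} is
$\lambda_{\min}(\Var\mathbf Y_s)\ge C_1>0$ for all $s$ and $n$. Testing it on the
coordinate vectors and on their sum shows that every pattern has probability at
least $C_1$. For fixed $m$, it therefore implies that $\Lambda_n$ is bounded.

Finally, let $m_n^*:=\max\{m:m!\le n\}$. Since $m_n^*\sim\log n/\log\log n$, we have
$e^{Cm}=n^{o(1)}$ uniformly in $m\le m_n^*$. The positive constants $c,C$ may change
from line to line. Unless stated otherwise, they depend only on the density in
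Assumption~\ref{ass:cloud} below.

\section{Central limit theorem with growing embedding dimension}\label{sec:clt}

We use the same mixing coefficients as \citet{MGMR}.

\begin{definition}
For $h\le\infty$, let $\alpha_n(h)$ be the supremum of
$|\PP(E\cap E')-\PP(E)\PP(E')|$ over all $E\in\sigma(X_s:s\in A)$ and
$E'\in\sigma(X_s:s\in A')$, and all sets of sites with $d_n(A,A')\ge h$.
\end{definition}

Since $B(s)\subset\V_n(s;1)$, the standard covariance inequality for strong mixing
gives
\begin{equation}\label{eq:cov}
|\Cov(V,V')|\le4\,\alpha_n\bigl(d_n(A,A')-2\bigr)\,\|V\|_\infty\|V'\|_\infty
\end{equation}
for real functions $V$ of $(\Pi_s)_{s\in A}$ and $V'$ of $(\Pi_s)_{s\in A'}$.

\medskip\noindent\textbf{Example.}
Let $\mathsf W$ be the row-normalised adjacency matrix of the undirected
$k$-nearest-neighbour graph, where $k\le m-1$. Consider the spatial autoregression
$\mathbf X=(I-\rho\mathsf W)^{-1}\varepsilon$, with $\varepsilon$ standard normal
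and $|\rho|<1$ fixed. The degrees lie between $k$ and $8k$ by
Lemma~\ref{lem:degree}. Conjugation by the square root of the degree matrix turns
$\mathsf W$ into a symmetric contraction, so $\|\mathsf W^j\|_2\le3$ for all $j$.
Hence the eigenvalues of
\[
\Var(\mathbf X)=\sum_{i,j\ge0}\rho^{i+j}\,\mathsf W^i(\mathsf W^\top)^j
\]
lie between $a=1/16$ and $b=9(1-|\rho|)^{-2}$. Only terms with $i+j\ge h$ connect
sets at distance at least $h$. For Gaussian vectors the maximal correlation is
attained by linear functions \citep{KR}, and so
$\alpha_n(h)\le144\sum_{j\ge h}(j+1)|\rho|^j$. Thus $\alpha_n(h)\le n^{-5}$ for some
$h=O(\log n)$.

The density of $X_{B(s)}$ is at least $(a/b)^{m/2}$ times that of
$\mathcal N(0,aI)$, and at most $(b/a)^{m/2}$ times that of $\mathcal N(0,bI)$.
Under these two laws the pattern is uniform, so $\Lambda_n\le(b/a)^{m/2}$. Both
arguments also apply to the fields $\sin X_s$ and $\log|X_s|$. These are the three
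models simulated by \citet{MGMR}.
\medskip

\begin{assumption}\label{ass:cloud}
The sites $v_1,v_2,\dots$ are i.i.d. Their density is supported on a compact convex
set, on which it lies between $c_0^{-1}$ and $c_0$.
\end{assumption}

The law of the field may depend on the cloud in any way. The next assumption is
needed only in the statement for fixed $m$.

\begin{assumption}\label{ass:mix}
There are integers $r_n\ge0$ such that $n\alpha_n(r_n)\to0$ and, for $k=1,2$,
\[
e_n(k):=\sum_{0\le h<\infty}\alpha_n(h)\sum_{s,t:\,d_n(s,t)=h}
\bigl|\V_n(s;r_n)\setminus\V_n(t;h-1)\bigr|^k=o(n^{1+k/2}).
\]
\end{assumption}

This is implied by Assumption~1 of \citet{MGMR}, with $r_n$ equal to their $f_n$.
Indeed, their part (a) gives $\alpha_n(r_n)=o(n^{-3/2})$. In their notation,
H\"older's inequality gives $e_n(k)\le n\sum_hc_n(h,r_n;k)\alpha_n(h)$, which is
$o(n^{1+k/2})$ by their part (b).

\begin{theorem}\label{thm:main}
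Under Assumption~\ref{ass:cloud} there are sets $\mathcal T_n$ of clouds, of
probability at least $1-n^{-2}$ for all large $n$, on which the following statements
hold for all fields simultaneously.
\begin{enumerate}[label=(\roman*)]
\item If $m!\le n$ and $\alpha_n(h)\le n^{-5}$ for an integer $h\ge1$, then
\[
\Delta_n\le e^{Cm}\Lambda_n^{11/2}\,h^4(\log n)^{11/2}\sqrt{\frac{m!}{n}} .
\]
\item If $m!\le n$ and $\mathcal H_0$ holds, then $\Sigma_n$ is positive definite and
\[
\Delta_n\le Cm^{33/2}(\log n)^{11/2}\sqrt{\frac{m!}{n}} .
\]
\item If $m$ is fixed, $\Lambda_n$ is bounded and Assumption~\ref{ass:mix} holds,
then $\liminf_n\lambda_{\min}(\Sigma_n)/n>0$ and $K_n\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. By the Borel--Cantelli lemma, almost surely
$\V_n\in\mathcal T_n$ for all large $n$. Part (iii) thus shows that, for almost
every sequence of clouds, Assumption~1 and (Eig) of \citet{MGMR} suffice for their
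limit theorem. Their summability condition (Mix) can be dropped.

The rate and the range of $m$ cannot be substantially improved, whatever the cloud.

\begin{theorem}\label{thm:sharp}
Suppose that $\mathcal H_0$ holds on arbitrary clouds.
\begin{enumerate}[label=(\roman*)]
\item For an absolute constant $c>0$, we have
$\Delta_n\ge c\min\{1,\,m^{-1}\sqrt{m!/n}\}$.
\item If $m\ge m_n^*+5$, then $K_n\to1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Together, the two theorems identify the
critical embedding dimension.

\begin{corollary}\label{cor:threshold}
Under Assumption~\ref{ass:cloud}, the following holds almost surely.
\begin{enumerate}[label=(\roman*)]
\item Under $\mathcal H_0$, we have $K_n\le\Delta_n\to0$ if $m\le m_n^*-45$, and
$K_n\to1$ if $m\ge m_n^*+5$.
\item If $\Lambda_n=n^{o(1)}$ and $\alpha_n(h_n)\le n^{-5}$ for some $h_n=n^{o(1)}$,
then $\Delta_n\le n^{o(1)}\sqrt{m!/n}$. In particular, $\Delta_n\to0$ for the models
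of the Example whenever $m!\le n^{1-\epsilon}$ with $\epsilon>0$ fixed.
\end{enumerate}
\end{corollary}

\begin{proof}
If $m\le m_n^*-45$, then $m!/n\le(m_n^*-44)^{-45}$. Since
$\log n\le Cm_n^*\log m_n^*$, Theorem~\ref{thm:main}(ii) gives
$\Delta_n\le C(m_n^*)^{-1/2}(\log m_n^*)^{11/2}$. The other claims follow directly
from Theorems~\ref{thm:sharp}(ii) and~\ref{thm:main}(i).
\end{proof}

\begin{remark}\label{rem:singular}
Theorem~\ref{thm:main} cannot hold for all clouds. Fix $m$, take $n/m$ widely
separated clusters of $m$ sites each, and assume $\mathcal H_0$. Then
$\alpha_n(h)=0$ for $h\ge1$, all balls of $G_n$ have at most $m$ sites, and each
pattern is uniform. So Assumption~1, (Eig) and (Mix) of \citet{MGMR} hold. However,
exactly $n/m$ sites carry the smallest value of their own block. This is a
non-trivial linear relation among the coordinates of $S_n$, and $\Sigma_n$ is
singular. Their theorem therefore needs an additional hypothesis.
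\end{remark}

\section{Covariance Bounds}\label{sec:cov}

Let $\mathcal L$ be the space of functions $f:\mathcal S_m\to\R$ with
$\sum_\pi f(\pi)=0$, normed by $\|f\|^2:=\sum_\pi f(\pi)^2/m!$. Define
\[
F(f):=\sum_sf(\Pi_s),\qquad
\gamma_n:=\min\Bigl\{1,\ \inf_{f\in\mathcal L,\ \|f\|=1}\frac{\Var F(f)}{n}\Bigr\}.
\]
For independent uniform patterns $\gamma_n$ would equal $1$. The linear functionals
of $S_n$ correspond bijectively to the variables $F(f)-\E F(f)$ with
$f\in\mathcal L$. Hence $\Sigma_n$ is positive definite if and only if $\gamma_n>0$,
and for fixed $m$ its smallest eigenvalue is at least a constant times $n\gamma_n$.

\begin{theorem}\label{thm:cov}
Under Assumption~\ref{ass:cloud}, with probability at least $1-\exp(-n^{1-o(1)})$
the cloud has the following properties for every $m$ with $m!\le n$.
\begin{enumerate}[label=(\roman*)]
\item Under $\mathcal H_0$, we have $\gamma_n\ge c\,m^{-11}$.
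\item For every field, we have
$\gamma_n\ge e^{-Cm}\Lambda_n^{-3}-4\,n\,m!\,\alpha_n(\infty)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cov}. Its idea is to move one site very slightly,
so that two consecutive neighbours of another site change places and no other
ordering changes. The sum $F(f)$ then changes in a single term. If the local
variance is small both before and after the move, then $f$ is almost invariant under
the exchange. A Poincar\'e inequality shows that a non-zero $f\in\mathcal L$ cannot
be almost invariant under all such exchanges. Matrix concentration then handles all
$f$ at once.

The number $\gamma_n$ controls the standardised summands
$\xi_s:=\Sigma_n^{-1/2}(\mathbf Y_s-\E\mathbf Y_s)$. For a unit vector $u$ we have
$\langle u,\xi_s\rangle=f(\Pi_s)-\E f(\Pi_s)$, where $f\in\mathcal L$ satisfies
$\Var F(f)=1$. Hence $\|f\|^2\le1/(n\gamma_n)$. Using
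$\|f\|_\infty^2\le m!\,\|f\|^2$ and \eqref{eq:Lambda}, we get
\begin{equation}\label{eq:xi}
|\xi_s|\le b:=2\sqrt{\frac{m!}{n\gamma_n}},\qquad
\E\langle u,\xi_s\rangle^2\le\frac{\kappa}{n},\qquad
\kappa:=\frac{\Lambda_n}{\gamma_n}.
\end{equation}
These two bounds yield the next result, proved in Appendix~\ref{app:aux}. It applies
to deterministic clouds as well.

\begin{proposition}\label{prop:BE}
Consider any cloud and any field with $\gamma_n>0$. Let $\alpha_n(h)\le n^{-5}$ for
an integer $h\ge1$, and put $\nu:=\max_s|\V_n(s;6h)|$. Then, for an absolute
constant $C$,
\[
\Delta_n\le C\,\Lambda_n\gamma_n^{-3/2}\,\nu^2(\log n)^{7/2}\sqrt{\frac{m!}{n}} .
\]
\end{proposition}

\section{Test statistics}\label{sec:test}

Under $\mathcal H_0$, every coordinate of $\E\mathbf Y_s$ equals $1/m!$. Patterns of
disjoint blocks are independent, and the joint law of two overlapping patterns is
found by counting orderings of at most $2m-1$ sites. So the null covariance matrix
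is a known function of the cloud. With these null values, define
\[
\widetilde L_n:=S_n^\top\Sigma_n^{-1}S_n=|W_n|^2 .
\]
This statistic is distribution-free and involves no kernel or bandwidth. Since
$\mathcal C$ contains the centred balls, Theorem~\ref{thm:main}(ii) shows that for
$\V_n\in\mathcal T_n$ and $m!\le n$ it is well defined and satisfies, under
$\mathcal H_0$,
\[
\sup_x\bigl|\PP(\widetilde L_n\le x)-\PP(\chi^2_{m!-1}\le x)\bigr|
\le Cm^{33/2}(\log n)^{11/2}\sqrt{\frac{m!}{n}} .
\]
Critical values from $\chi^2_{m!-1}$ therefore give the correct asymptotic level for
all $m\le m_n^*-45$.

\section{Conclusions}\label{sec:concl}

On a randomly sampled cloud, the ordinal-pattern counts have the full $m!-1$ degrees
of freedom. Under spatial independence, their normal approximation remains valid
until $m!$ is within a power of $\log n$ of the sample size, and it fails shortly
afterwards. For the autoregressive alternatives it holds up to $m!=n^{1-\epsilon}$.

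We have not optimised the powers of $m$ and $\log n$. The constants $45$ and $5$ are
asymptotic and should not be read as advice for moderate samples. For growing $m$
we require faster mixing than \citet{MGMR} do for fixed $m$. We also do not treat
their log-ratio statistic with estimated covariance when $m$ grows.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We deduce the theorem from Theorem~\ref{thm:cov}, Proposition~\ref{prop:BE} and two
standard geometric facts. The first is the cone argument of \citet{Stone}.

\begin{lemma}\label{lem:degree}
In any cloud, a site belongs to at most $7(m-1)$ blocks other than its own.
\end{lemma}

\begin{proof}
Split the plane into seven cones of angle $2\pi/7<\pi/3$ with apex $v_a$. Among the
sites in one cone whose blocks contain $a$, let $s$ be farthest from $a$. Each of
the others is strictly closer to $s$ than $a$ is, and so belongs to $B(s)$. Hence
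the cone contains at most $m-1$ such sites.
\end{proof}

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass:cloud} and for large $n$, with probability at least
$1-n^{-3}$ we have $|\V_n(s;h)|\le Ch^2\log n$ for all $s$, all $h\ge1$ and all
$m\le m_n^*$.
\end{lemma}

\begin{proof}
Let $r^2=C'\log n/n$ with $C'$ large. By convexity, a disc of radius $r$ centred in
the support has probability at least $cr^2$. By Chernoff's bound and a union bound,
the following holds with the stated probability: every site has at least $\log n$
others within distance $r$, and every square of a grid of mesh $r$ contains at most
$C\log n$ sites. All edges of $G_n$ then have length at most $r$, so $\V_n(s;h)$ is
covered by $Ch^2$ squares.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $n$, let $\mathcal T_n$ be the set of clouds satisfying the conclusions of
Theorem~\ref{thm:cov} and Lemma~\ref{lem:growth}. For the remaining $n$, let it be
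empty.

(i) We may assume $\Lambda_n\le n^{1/11}$, since otherwise the bound exceeds $1$. As
$4n\,m!\,\alpha_n(\infty)\le4n^{-3}$, Theorem~\ref{thm:cov}(ii) gives
$\gamma_n\ge\frac12e^{-Cm}\Lambda_n^{-3}$. Insert this and $\nu\le Ch^2\log n$ in
Proposition~\ref{prop:BE}.

(ii) Apply Proposition~\ref{prop:BE} with $h=1$, $\Lambda_n=1$, $\nu\le C\log n$ and
$\gamma_n\ge cm^{-11}$.

(iii) Constants may now depend on $m$ and $\sup_n\Lambda_n$. Since
$n\alpha_n(\infty)\le n\alpha_n(r_n)\to0$, Theorem~\ref{thm:cov}(ii) gives
$\gamma_n\ge c$ for large $n$. This proves the eigenvalue claim. For normality we use
the method of \citet{Bolt} and the counting argument of \citet{KMS}. Fix a unit
vector $u$ and put
\[
x_s=\langle u,\xi_s\rangle,\qquad w=\sum_sx_s,\qquad
y_s=\sum_{t\in\V_n(s;r_n+1)}x_t .
\]
Then $\E w^2=1$, and $|x_s|\le Cn^{-1/2}$ by \eqref{eq:xi}. For $\lambda$ in a
bounded set, Taylor's formula and \eqref{eq:cov} give
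\begin{equation}\label{eq:bolt}
\E[we^{i\lambda w}]=i\lambda\E\Bigl[e^{i\lambda w}\sum_sx_sy_s\Bigr]
+O\Bigl(n^{-1/2}\sum_s\E y_s^2+\sqrt n\,\alpha_n(r_n)\Bigr).
\end{equation}
Also $\E\sum_sx_sy_s=1+O(n\alpha_n(r_n))$, and
\[
\Var\sum_sx_sy_s\le\frac C{n^2}\sum\alpha_n\bigl(d_n(\{s,s'\},\{t,t'\})-2\bigr),
\]
where the sum is over quadruples with $d_n(s,s')\le r_n+1$ and $d_n(t,t')\le r_n+1$.

Consider a quadruple within one component, labelled so that $s,t$ realise the
distance $h$ between the two pairs. Move $s$ two steps towards $t$, stopping at $t$
if it is reached. Then move $s'$ and $t'$ by at most three steps, so that both pairs
have diameter at most $r_n$. The new pairs are at distance at most $\max\{h-2,0\}$.
By Lemma~\ref{lem:degree}, at most $C$ quadruples have the same image. These
quadruples therefore contribute at most $C\sum\alpha_n(d_n(\{s,s'\},\{t,t'\}))$ to
the sum, where now both pairs have diameter at most $r_n$ and lie in one component.

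In the last sum, label again so that $h=d_n(s,t)$ is the distance between the pairs.
Then $s'\in\V_n(s;r_n)\setminus\V_n(t;h-1)$ and
$t'\in\V_n(t;r_n)\setminus\V_n(s;h-1)$. By the Cauchy--Schwarz inequality the sum is
at most $4e_n(2)=o(n^2)$.

Next, $\alpha_n(0)\ge c$ by \eqref{eq:Lambda}, so the terms with $h=0$ in $e_n(1)$
show that $\sum_s|\V_n(s;r_n+1)|\le Ce_n(1)$. Quadruples meeting two components thus
contribute at most $C\alpha_n(\infty)e_n(1)^2=o(n^2)$. Hence $\sum_sx_sy_s\to1$ in
$L^2$. The same moves with $t'=t$ give
\[
\sum_s\E y_s^2\le\frac Cn\sum_s\ \sum_{s',t\in\V_n(s;r_n+1)}
\alpha_n\bigl(d_n(\{s,s'\},t)-2\bigr)\le\frac{Ce_n(1)}n=o(\sqrt n).
\]
By \eqref{eq:bolt}, the characteristic function $\phi_n$ of $w$ satisfies
$\phi_n'(\lambda)+\lambda\phi_n(\lambda)\to0$ locally uniformly. So
$\phi_n(\lambda)\to e^{-\lambda^2/2}$. The Cram\'er--Wold device and the continuity
of the normal distribution function yield $K_n\to0$.
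\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We may assume that $\Sigma_n$ is invertible. By Lemma~\ref{lem:degree}, each block
meets at most $7m^2$ blocks. Disjoint blocks are independent and
$\Var\langle a,\mathbf Y_s\rangle\le|a|^2/m!$, so
\[
\lambda_{\max}(\Sigma_n)\le\sigma^2:=7m^2n/m! .
\]
Let $N=\sum_s\mathbf Y_s$ be the vector of counts.

(i) The variable $N_1$ is integer valued with variance at most $\sigma^2$. By
Chebyshev's inequality it takes some value with probability at least
$3/(16\sigma+4)$. This event says that $W_n$ lies in a hyperplane. Hyperplanes
belong to $\mathcal C$ and have $\Phi$-measure zero.

(ii) Here $m\to\infty$ and $(m-4)!>n$, so $m!/n\ge m^4/2$ for large $n$. The omitted
pattern $\pi_{m!}$ occurs with probability at most $n/m!$. If $\mathbf 1$ is the
vector of ones, then $\E\langle W_n,\mathbf 1\rangle^2=p$. So with probability
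tending to one, $\sum_iN_i=n$ and $|\langle W_n,\mathbf 1\rangle|\le m!$. On this
event, $S_n=N-(n/m!)\mathbf 1$ satisfies
\[
|S_n|^2\ge\sum_iN_i^2-\frac{2n^2}{m!}\ge\frac n2 ,
\]
and therefore
\[
n\max_iW_{n,i}\ge\langle W_n,N\rangle
=S_n^\top\Sigma_n^{-1/2}S_n+\frac n{m!}\langle W_n,\mathbf 1\rangle
\ge\frac n{2\sigma}-n\ge n\Bigl(\frac m8-1\Bigr).
\]
Thus $\PP(\max_iW_{n,i}\le m/10)\to0$. On the other hand,
$\PP(\max_iZ_i>m/10)\le m!\,e^{-m^2/200}\to0$. \qed

\section{Proof of Theorem \ref{thm:cov}}\label{app:cov}

We fix $m\le m_n^*$. All estimates are uniform in $m$, so a final union bound covers
all values.

\paragraph*{Exchanging neighbours.}
Let $U_0,U_1,\dots$ be i.i.d.\ uniform on $[0,1]$. Regard $f\in\mathcal L$ as a
function of $(U_0,\dots,U_m)$ that depends only on the pattern of
$(U_0,\dots,U_{m-1})$. Then $\|\cdot\|$ is the $L^2$ norm. For $1\le j\le m-1$, let
$\tau_j$ exchange $U_j$ and $U_{j+1}$, and put
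\[
\mathcal E_j(f):=\|f-f\circ\tau_j\|^2 .
\]
Let $\bar f\in\mathcal L$ be the average of $f$ over all permutations of
$U_1,\dots,U_{m-1}$. It is the conditional expectation of $f$ given the rank
$R:=\#\{1\le j\le m-1:U_j<U_0\}$.

\begin{lemma}\label{lem:poincare}
For $f\in\mathcal L$, with an empty maximum read as $0$,
\[
\|f-\bar f\|^2\le m^4\max_{j\le m-2}\mathcal E_j(f),\qquad
\|f\|^2\le m^4\max_{j\le m-1}\mathcal E_j(f).
\]
\end{lemma}

\begin{proof}
Every permutation of $U_1,\dots,U_{m-1}$ is a product of at most $m^2$ of the maps
$\tau_1,\dots,\tau_{m-2}$. These preserve the measure, so the first claim follows
from the triangle inequality.

Let $\mathcal E=\max_{j\le m-1}\mathcal E_j(f)$. Exchanging $U_j$ with $U_m$ is a
product of at most $2m$ of the maps $\tau_i$. Its effect on $f$ is to replace $U_j$
by an independent copy. The Efron--Stein inequality, applied conditionally on $U_0$,
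gives
\begin{equation}\label{eq:ES}
\E\Var(f\mid U_0)\le\tfrac12(m-1)(2m)^2\mathcal E .
\end{equation}
To bound $\E[f\mid U_0]=\E[\bar f\mid U_0]$ we recall the spectrum of the
beta--binomial Gibbs sampler \citep{DKS}. Given $U_0$, the rank $R$ is binomial with
parameters $m-1$ and $U_0$. Given $R$, the variable $U_0$ is
$\mathrm{Beta}(R+1,m-R)$. So the self-adjoint operator
$V\mapsto\E[\E[V\mid U_0]\mid R]$ on functions of $R$ maps $R(R-1)\cdots(R-j+1)$ to
\[
(R+1)\cdots(R+j)\prod_{i=1}^j\frac{m-i}{m+i},\qquad 0\le j\le m-1 .
\]
It is triangular on polynomials, and its largest eigenvalue on centred functions is
$(m-1)/(m+1)$. Hence $\|\E[f\mid U_0]\|^2\le\frac{m-1}{m+1}\|f\|^2$, that is,
$\|f\|^2\le\frac{m+1}2\E\Var(f\mid U_0)$. Now use \eqref{eq:ES}.
\end{proof}

\paragraph*{Three kinds of cells.}
Let $L$ be a large constant depending on $c_0$, and put $\ell=\sqrt{Lm/n}$. Inside
the support of the density choose at least $cn/m$ disjoint squares of side $19\ell$,
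called \emph{cells}. Divide each cell into \emph{tiles} of side $\ell$, indexed by
$(i,j)$ with $|i|,|j|\le9$. The tiles with $\max\{|i|,|j|\}=9$ form the \emph{ring},
and the sites in tile $(0,0)$ form the \emph{core} $A$. We call a cell
\begin{itemize}
\item \emph{full} if each tile contains between $Lm/(2c_0)$ and $2c_0Lm$ sites;
\item an \emph{island} if $|A|=m$, each ring tile contains at least $m$ sites, and
all other tiles are empty;
\item \emph{pendant} if it is like an island, except that tile $(3,0)$ contains
exactly one site.
\end{itemize}

The expected number of sites in a tile lies between $Lm/c_0$ and $c_0Lm$. By
Chebyshev's inequality, a cell is full with probability at least $1/2$ if $L$ is
large. The counts inside the ring are those of an island with probability at least
$\binom nm(m/n)^m(1-Cm/n)^n\ge e^{-Cm}$. The same bound holds for a pendant cell,
where the extra factor is at least $(n-m)Lm/(c_0n)\ge1$. Given these counts, each
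ring tile has a binomial number of sites with mean at least $Lm/(2c_0)$. So the ring
condition holds with conditional probability at least $1/2$.

Moving one site changes the number of cells of each kind by at most $2$. By the
bounded differences inequality, with probability at least $1-\exp(-n^{1-o(1)})$
there are at least
\begin{equation}\label{eq:cells}
cn/m\ \text{ full cells},\qquad ne^{-Cm}\ \text{ islands},\qquad
ne^{-Cm}\ \text{ pendant cells}.
\end{equation}
From now on we condition on which tile, if any, contains each labelled site, and we
assume \eqref{eq:cells}. The sites remain independent. A site assigned to a tile has
density between $c_0^{-2}\ell^{-2}$ and $c_0^2\ell^{-2}$ there. We write $\mathbf E$
for expectation over these locations.

We use the following shielding property; compare \citet{AB}. Suppose that the
segment from $v_s$ to $v_a$ meets a tile holding at least $m$ sites, at a point at
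distance at least $2\ell$ from $v_a$. All sites of that tile are then strictly closer
to $v_s$ than $v_a$ is, so $a\notin B(s)$. This has three consequences.
\begin{enumerate}[label=(\alph*)]
\item In an island, $A$ is a component of $G_n$, and the block of each $s\in A$ is an
ordering of $A$.
\item In a pendant cell with extra site $z$, the block of each $s\in A$ is again an
ordering of $A$. The site $z$ is within $\sqrt{17}\,\ell$ of every core site, and at
least $5\ell$ from all other sites. So $A\cup\{z\}$ is a component.
\item In a full cell, if $B(s)$ meets $A$, then $v_s$ is within $2\ell$ of $A$ and
$B(s)$ lies within $\sqrt2\,\ell$ of $v_s$. This stays true if all sites outside the
cell are deleted. So the blocks meeting $A$ are determined by the distance orderings
among the sites of the cell.
\end{enumerate}

For a full cell or an island, and for $f\in\mathcal L$, define
\[
H(f):=\E\Bigl[\sum_sf(U_{B(s)})\Bigm|U_A\Bigr],\qquad Q(f):=\E H(f)^2 .
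\]
Blocks disjoint from $A$ contribute nothing to $H(f)$. By (a) and (c), the quadratic
form $Q$ depends only on the locations in the cell, and
$0\le Q(f)\le Cm^2\|f\|^2$.

\begin{lemma}\label{lem:move}
For a full cell, $\mathbf EQ(f)\ge cm^{-6}\max_{j\le m-1}\mathcal E_j(f)$. For an
island, $\mathbf EQ(f)\ge e^{-Cm}\max_{j\le m-2}\mathcal E_j(f)$.
\end{lemma}

\begin{proof}
Take $\ell$ as the unit of length. Let $J=m-1$ for a full cell and $J=m-2$ for an
island; we may assume $J\ge1$. Fix two labels $s,z\in A$. Let $P$ be the set of sites
other than $z$ in the cell if it is full, and in $A$ if it is an island. Thus
$|P|\le Cm$. Let $r_1<r_2<\cdots$ be the distances from $v_s$ to the other sites of
$P$, and let $o$ be the centre of the cell. We choose a small constant $c_1\le1/8$,
then a small constant $c_2\le c_1/2$, and put $\omega=c_2m^{-5}$. Consider the event
\begin{equation}\label{eq:good}
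|v_s-o|\le\tfrac18,\qquad r_1\ge c_1m^{-1/2},\qquad r_J\le\tfrac14,\qquad
\min_i(r_{i+1}-r_i)>\omega .
\end{equation}
The first condition has probability at least $c$. Fix such a $v_s$.

In a full cell, the second condition fails with probability at most $Cc_1^2$, and
the fourth with probability at most $Cm^2\omega$. The third fails with probability
at most $1/4$ for large $L$, because the number of other sites of $P$ within $1/4$ of
$v_s$ is binomial with mean at least $\pi(|A|-2)/(16c_0^2)$. So \eqref{eq:good} has
probability at least $c$. In an island, all $r_i$ lie in $[1/8,1/4]$ with
probability at least $c^m$. Given this, the fourth condition fails with probability
at most $Cm^2\omega$. So \eqref{eq:good} has probability at least $e^{-Cm}$.

Fix locations of $P$ satisfying \eqref{eq:good}, and fix $j\le J$. Put the origin at
$v_s$, and let $v_z$ have polar coordinates $(r,\theta)$ with $|r-r_j|\le\omega$. All
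these positions are in the central tile. The distance orderings seen from $z$ and
from the sites of $P\setminus\{s\}$ can change only where one of the functions
\[
|v_z-v_a|^2-|v_z-v_b|^2\quad(a\ne b),\qquad
|v_z-v_a|^2-|v_b-v_a|^2\quad(a\ne s,\ b\ne a)
\]
vanishes, with $a,b\in P$. The first is a positive multiple of
$r\cos(\theta-\theta_0)+\text{const}$, and the second equals
$r^2-2r|v_a|\cos(\theta-\theta_0)+\text{const}$, where $\theta_0$ and the constants
depend on $a,b$. If either expression vanishes for some
$r\in[r_j-\omega,r_j+\omega]$, its value at $r_j$ is $O(\omega)$. This confines
$\cos(\theta-\theta_0)$ to a fixed interval of length at most
$C\omega/r_1^2\le Cm\omega$, and hence confines $\theta$ to a set of measure at most
$C\sqrt{m\omega}$. There are at most $Cm^2$ functions. The excluded angles therefore
have total measure at most $Cm^2\sqrt{m\omega}=C\sqrt{c_2}\le\pi$.

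Take any other angle and $0<x<\omega$. Write $H^\pm$ and $Q^\pm$ for the values of
$H(f)$ and $Q(f)$ at $r=r_j\pm x$. Between these two positions only the ordering
seen from $s$ changes. By the last condition in \eqref{eq:good}, the change is that
its $j$th and $(j+1)$th neighbours are exchanged. Both versions of $B(s)$ lie in
$A$, by the third condition. Hence $\E(H^+-H^-)^2=\mathcal E_j(f)$, and so
\[
Q^++Q^-\ge\tfrac12\mathcal E_j(f).
\]
Integrate over $x$ and $\theta$. The density of $v_z$ is at least $c$, and the
Jacobian is at least $r_1/2$. So the expectation of $Q(f)$ over $v_z$ is at least
$c\,\omega r_1\mathcal E_j(f)\ge cm^{-6}\mathcal E_j(f)$. Multiplying by the
probability of \eqref{eq:good} proves both claims.
\end{proof}

\paragraph*{All directions at once.}
We use the matrix Chernoff inequality \citep[Theorem~1.1]{Tropp} in the following
form. Let $Q_k$ be independent random quadratic forms on a Euclidean space of
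dimension $q$. Suppose that $0\le Q_k(f)\le M\|f\|^2$ and
$\sum_k\mathbf EQ_k(f)\ge\mu\|f\|^2$ for all $f$. Then, with probability at least
$1-qe^{-\mu/(8M)}$, we have $\sum_kQ_k(f)\ge\frac\mu2\|f\|^2$ for all $f$.

Apply this to the full cells on $\mathcal L$, and to the islands on the subspace
$\{f\in\mathcal L:\bar f=0\}$. By \eqref{eq:cells} and Lemmas~\ref{lem:poincare}
and~\ref{lem:move}, we may take $\mu=cnm^{-11}$ and $\mu=ne^{-Cm}$ respectively. In
both cases $M=Cm^2$ and $q\le n$.

In the core of an island or a pendant cell, each of the $m$ possible ranks occurs
exactly once. Since $\bar f$ is a centred function of the rank, for every field
\begin{equation}\label{eq:rank}
\sum_{s\in A}\bar f(\Pi_s)=0 .
\end{equation}
In particular $Q(f)=Q(f-\bar f)$ for an island. So with probability at least
$1-\exp(-n^{1-o(1)})$, for all $f\in\mathcal L$,
\begin{equation}\label{eq:sums}
\sum_{\text{full cells}}Q(f)\ge cnm^{-11}\|f\|^2,\qquad
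\sum_{\text{islands}}Q(f)\ge ne^{-Cm}\|f-\bar f\|^2 .
\end{equation}
Properties \eqref{eq:cells} and \eqref{eq:sums} concern the cloud alone. Fix a cloud
that has them.

\paragraph*{Proof of (i).}
Under $\mathcal H_0$ we may take $X_s=U_s$. The variables $H(f)$ of different full
cells are the projections of $F(f)$ onto mutually orthogonal spaces, namely the
centred functions of the independent vectors $U_A$. By Bessel's inequality,
$\Var F(f)$ is at least the first sum in \eqref{eq:sums}.

\paragraph*{Proof of (ii).}
We may assume $\Lambda_n<\infty$. Write $F_D(f)=\sum_{s\in D}f(\Pi_s)$. By
\eqref{eq:cov},
\[
\Var F(f)\ge\sum_D\Var F_D(f)-4n^2m!\,\alpha_n(\infty)\|f\|^2,
\]
where $D$ runs over the components of $G_n$. It suffices to show that the sum is at
least $ne^{-Cm}\Lambda_n^{-3}\|f\|^2$. By \eqref{eq:Lambda}, the variance of any
function of a single pattern $\Pi_s$ is within a factor $\Lambda_n$ of its variance
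under the uniform law.

Suppose first that $\|f-\bar f\|\ge\|f\|/(2m\Lambda_n)$. In an island, the pattern of
any one core site determines the order of the whole core. So $F_A(f)$ is a function
of that pattern, and $\Var F_A(f)\ge Q(f)/\Lambda_n$. The second bound in
\eqref{eq:sums} gives the claim.

Suppose instead that $\|f-\bar f\|<\|f\|/(2m\Lambda_n)$. For the component
$D=A\cup\{z\}$ of a pendant cell, \eqref{eq:rank} gives
$F_D(f)=f(\Pi_z)+F_A(f-\bar f)$. Hence
\[
\sqrt{\Var F_D(f)}\ge\Lambda_n^{-1/2}\|f\|-m\Lambda_n^{1/2}\|f-\bar f\|
\ge\tfrac12\Lambda_n^{-1/2}\|f\| .
\]
The claim follows from the third count in \eqref{eq:cells}. \qed

\section{Auxiliary Results}\label{app:aux}

This appendix proves Proposition~\ref{prop:BE}. We follow the smoothing and
recursion scheme of \citet{Gotze} and \citet{RR}. For rectangles, derivative bounds
and boundary-layer estimates of the kind used below appear in \citet{FK21},
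\citet{Lopes} and \citet{CCK}. We give a version that treats rectangles and balls
together under strong mixing.

All constants here are absolute. We may assume that $m!\le n$ and that $n$ is large,
since otherwise the proposition is trivial. Put $T=10\sqrt{\log n}$. If $p=1$, a ball
is an interval, so for balls we assume $p\ge5$. We ignore the sets $\varnothing$ and
$\R^p$, and we always choose coordinates in which a given rectangle is a product.

For $A\in\mathcal C$ let $\varrho(x)=\PP(x+Z\in A)$. For a multi-index $\beta$, the
derivative $\partial^\beta\varrho(x)$ is the expectation of $\mathbf 1_A(x+Z)$
against the Hermite polynomial of index $\beta$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{\beta\ne0}\frac{(\partial^\beta\varrho(x))^2}{\beta!}
\le\varrho(x)\bigl(1-\varrho(x)\bigr).
\end{equation}

\begin{lemma}\label{lem:third}
There are positive semidefinite matrices $\Gamma_x$ of trace at most $1$, measurable
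in $x$, with the following property. If $|\xi|_x^2:=\xi^\top\Gamma_x\xi$, then for
$|y|\le1/T$ and all $\xi,\eta,\zeta\in\R^p$,
\[
\bigl|\nabla^3\varrho(x+y)[\xi,\eta,\zeta]\bigr|
\le CT^3\,|\xi|_x\bigl(|\eta|_x|\zeta|+|\zeta|_x|\eta|\bigr).
\]
\end{lemma}

\begin{proof}
Let $A=\prod_iI_i$ be a rectangle and $\psi_i(r)=\PP(r+Z_1\notin I_i)$. Then
$\varrho(x)=\prod_i(1-\psi_i(x_i))$ and
\[
\psi_i(x_i+y_i)=\E\bigl[\mathbf 1\{x_i+Z_1\notin I_i\}\,e^{y_iZ_1-y_i^2/2}\bigr].
\]
Put $a_i=\psi_i(x_i)+n^{-20}$ and $a=\sum_ia_i$. Splitting the expectation at
$|Z_1|=T$, and differentiating in $y_i$, gives
\[
\psi_i(x_i+y_i)\ge e^{-2}(a_i-2n^{-20}),\qquad
|\psi_i^{(k)}(x_i+y_i)|\le CT^ka_i\quad(k=1,2,3).
\]
Therefore
\[
|\partial_{ijk}\varrho(x+y)|\le M_{ijk}:=CT^3e^{-a/e^2}\prod_{l\in\{i,j,k\}}a_l ,
\]
with repeated indices counted once. The total $M=\sum_{ijk}M_{ijk}$ is at most
$CT^3(a+3a^2+a^3)e^{-a/e^2}\le CT^3$. Let $\Gamma_x$ be diagonal with entries
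$\sum_{jk}M_{ijk}/M$. By symmetry and the Cauchy--Schwarz inequality,
$\sum_{ijk}M_{ijk}|\xi_i\eta_j\zeta_k|\le M|\xi|_x|\eta|_x|\zeta|$.

For a ball, $\varrho(x)=G(|x|^2)$ with $G$ smooth. Take the first coordinate axis
along $x$. For distinct $i,j,k\ge2$, at the point $x$,
\[
\partial_i^2\partial_j^2\varrho=4G'',\quad
\partial_i^2\partial_j^2\partial_k^2\varrho=8G''',\quad
\partial_1\partial_i^2\varrho=4|x|G'',\quad
\partial_1^3\varrho=8|x|^3G'''+12|x|G'' .
\]
Counting these terms in \eqref{eq:bessel} shows that $p|G''|$, $p^{3/2}|G'''|$,
$\sqrt p\,|x||G''|$ and $|x|^3|G'''|$ are bounded. At the point $w=x+y$, with
$D=|w|+\sqrt p$, we thus have $|G''|\le C/(D\sqrt p)$ and $|G'''|\le C/D^3$. Moreover
\begin{multline*}
\nabla^3\varrho(w)[\xi,\eta,\zeta]
=8G'''\langle w,\xi\rangle\langle w,\eta\rangle\langle w,\zeta\rangle\\
+4G''\bigl(\langle\xi,\eta\rangle\langle w,\zeta\rangle
+\langle\xi,\zeta\rangle\langle w,\eta\rangle
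+\langle\eta,\zeta\rangle\langle w,\xi\rangle\bigr).
\end{multline*}
Let $\Gamma_x=\frac12(xx^\top/|x|^2+I/p)$, omitting the first term if $x=0$. Since
$D\ge\max\{|x|,\sqrt p\}$, every vector $\xi$ satisfies
$|\langle w,\xi\rangle|\le2D|\xi|_x$ and $|\xi|_x\le|\xi|\le\sqrt{2p}\,|\xi|_x$.
These inequalities bound each of the four terms as required.
\end{proof}

For $0<t<1$ and $w\in\R^p$, write $w_t=\sqrt{1-t}\,w+\sqrt t\,Z$ and
$u_t(w)=\PP(w_t\in A)$. Represent $A$ as $\{\varphi\le0\}$ and define a companion
function $\varphi_t$ as follows:
\begin{align*}
A&=\textstyle\prod_i[a_i,b_i]:&
\varphi(x)&=\max_i\max\{a_i-x_i,\,x_i-b_i\},&
\varphi_t(w)&=\varphi(\sqrt{1-t}\,w);\\
A&=\{|x|\le r\}:&
\varphi(x)&=|x|-r,&
\varphi_t(w)&=\sqrt{(1-t)|w|^2+tp}-r .
\end{align*}
Both functions are $1$-Lipschitz, and their sublevel sets belong to $\mathcal C$.

\begin{lemma}\label{lem:smooth}
Let $1/n\le t\le1/2$. For all $w\in\R^p$, $x\in\R$ and $y>0$,
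\begin{equation}\label{eq:layer}
\PP\bigl(|\varphi(w_t)-\varphi_t(w)|>2T\sqrt t\bigr)\le n^{-20},\qquad
\PP\bigl(|\varphi_t(Z)-x|\le y\bigr)\le CTy .
\end{equation}
Moreover, $\Delta_n\le\Delta^{(t)}+CT^2\sqrt t$, where
$\Delta^{(t)}:=\sup_{A\in\mathcal C}|\E u_t(W_n)-\Phi(A)|$.
\end{lemma}

\begin{proof}
For a rectangle, the first bound follows from
$|\varphi(w_t)-\varphi_t(w)|\le\sqrt t\max_i|Z_i|$. The second follows from Nazarov's
inequality \citep{Naz}: the maximum of $q$ jointly normal variables with unit
variances and arbitrary means has density at most $\sqrt{2\log q}+2$. Here $q\le2p$.

For a ball, $|w_t|$ is a $\sqrt t$-Lipschitz function of $Z$. Its variance is at
most $t$, so its mean is within $\sqrt t$ of $(\E|w_t|^2)^{1/2}=\varphi_t(w)+r$.
Gaussian concentration gives the first bound. Let $\chi_p$ be the density of $|Z|$.
At the point corresponding to $|Z|=a$, the density of $\varphi_t(Z)$ is at most
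$2\chi_p(a)(1+\sqrt p/a)\le C(\chi_p(a)+\chi_{p-1}(a))\le C$. This gives the second
bound.

Every set of $\mathcal C$ can be written as $\{\varphi_t\le0\}$, where $\varphi$ comes
from a suitable dilate of it. Take $Z$ independent of $W_n$ and put $y=2T\sqrt t$.
The map $w\mapsto w_t$ preserves $\Phi$. Two applications of the first bound in
\eqref{eq:layer} therefore give
\[
\PP(\varphi_t(W_n)\le0)\le\Phi(\varphi\le y)+\Delta^{(t)}+n^{-20}
\le\Phi(\varphi_t\le2y)+\Delta^{(t)}+2n^{-20}.
\]
In the same way,
$\PP(\varphi_t(W_n)\le0)\ge\Phi(\varphi_t\le-2y)-\Delta^{(t)}-2n^{-20}$. The second
bound in \eqref{eq:layer} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:BE}]
Write $W=W_n$. With $b$ and $\kappa$ from \eqref{eq:xi}, put $\delta=\nu b$ and
$\theta=\kappa\nu^2b$, so that $n^{-1/2}\le b\le\delta\le\theta$. We must show that
$\Delta_n\le C\theta(\log n)^{7/2}$. Let $\epsilon$ satisfy
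$T\theta\le\epsilon\le1/2$; it will be chosen at the end. In particular
$\delta\le1$ and $\epsilon^2\ge1/n$.

Fix $A\in\mathcal C$ and $t\in[\epsilon^2,1)$, and put $\Psi=u_t/(1-t)$. The
Ornstein--Uhlenbeck equation gives
\begin{equation}\label{eq:OU}
2\frac{d}{dt}\E u_t(W)=\E\bigl[\tr\nabla^2\Psi(W)-\langle W,\nabla\Psi(W)\rangle\bigr].
\end{equation}
We have $u_t(w)=\varrho(\lambda w)$, where $\lambda=\sqrt{(1-t)/t}$ and $\varrho$ is
associated with the set $t^{-1/2}A$. Hence, using \eqref{eq:bessel},
\[
|\partial_i\Psi|\le\frac1{\sqrt{t(1-t)}},\qquad |\partial_{ij}\Psi|\le\frac1t,\qquad
\nabla^3\Psi(w)=\sqrt{1-t}\;t^{-3/2}\,\nabla^3\varrho(\lambda w).
\]

\emph{Expansion.} Let $k=h+1$, so that $3k\le6h$, and define
\[
\eta_s=\sum_{j\in\V_n(s;k)}\xi_j,\qquad
\zeta_s=\sum_{j\in\V_n(s;2k)}\xi_j,\qquad
W^s=W-\sum_{j\in\V_n(s;3k)}\xi_j .
\]
Primes denote the same quantities for an independent copy of the field. For sets of
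sites at distance greater than $k$, the coefficient in \eqref{eq:cov} is at most
$n^{-5}$. Apply \eqref{eq:cov} coordinate by coordinate. Each of the following
relations then holds with an error of at most $Cn^4n^{-5}/(t\sqrt{1-t})$:
\begin{gather*}
\sum_s\E\langle\xi_s,\nabla\Psi(W-\eta_s)\rangle\approx0,\qquad
\E\tr\nabla^2\Psi(W)\approx\sum_s\E\nabla^2\Psi(W)[\xi_s',\eta_s'],\\
\sum_s\E\nabla^2\Psi(W-\zeta_s)[\xi_s,\eta_s]\approx
\sum_s\E\nabla^2\Psi(W-\zeta_s)[\xi_s',\eta_s'] .
\end{gather*}
The second uses $\sum_s\E\xi_sW^\top=I$. Up to these errors, the right side of
\eqref{eq:OU} equals
\begin{multline}\label{eq:stein}
\sum_s\E\bigl(\nabla^2\Psi(W)-\nabla^2\Psi(W-\zeta_s)\bigr)[\xi_s',\eta_s']\\
-\sum_s\int_0^1\E\bigl(\nabla^2\Psi(W-r\eta_s)-\nabla^2\Psi(W-\zeta_s)\bigr)
[\xi_s,\eta_s]\,dr .
\end{multline}

\emph{Remainder.} Each difference in \eqref{eq:stein} is an average of terms
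$\nabla^3\Psi(W^s+y)[\xi,\eta,\zeta]$ with $|y|\le\delta$. Here $(\xi,\eta,\zeta)$ is
$(\xi_s',\eta_s',\zeta_s)$ or $(\xi_s,\eta_s,\zeta_s-r\eta_s)$. Each of $\eta$ and
$\zeta$ is a combination of at most $\nu$ summands with coefficients in $[0,1]$, so
$|\eta|,|\zeta|\le\delta$.

Let $E_t=\{|\varphi_t|\le3T\sqrt t\}$ if $t\le1/2$, and $E_t=\R^p$ otherwise. Note
that $\delta\le\sqrt t/T$. If $W^s\notin E_t$, then $u_t(W^s+y)$ is within $n^{-20}$
of $0$ or $1$ by \eqref{eq:layer}. In that case \eqref{eq:bessel} bounds the term by
$Cn^{-10}t^{-3/2}$. If $W^s\in E_t$, Lemma~\ref{lem:third} bounds it by
\[
CT^3t^{-3/2}\,\delta\,|\xi|_*\bigl(|\eta|_*+|\zeta|_*\bigr),\qquad
|\cdot|_*:=|\cdot|_{\lambda W^s}.
\]
Since $|W-W^s|\le\delta$, the definition of $\Delta_n$ and \eqref{eq:layer} give
$\PP(W^s\in E_t)\le2\Delta_n+CT^2\sqrt t$.

Every $j\in\V_n(s;2k)$ is at distance greater than $k$ from the sites that enter
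$W^s$. Applying \eqref{eq:cov} entry by entry, and then using \eqref{eq:xi} and
$\tr\Gamma_x\le1$, we obtain
\[
\E\bigl[\mathbf 1\{W^s\in E_t\}\,|\xi_j|_*^2\bigr]
\le\frac\kappa n\PP(W^s\in E_t)+4p^2n^{-5}
\le\frac{C\kappa}n\bigl(\Delta_n+T^2\sqrt t\bigr).
\]
The same bound holds for $\xi_j'$. Now use the triangle inequality for $|\cdot|_*$
and the Cauchy--Schwarz inequality, and sum over $s$. As $t\ge1/n$, the result is
\[
\Bigl|\frac{d}{dt}\E u_t(W)\Bigr|
\le C\theta T^3t^{-3/2}\bigl(\Delta_n+T^2\sqrt t\bigr)+\frac C{nt\sqrt{1-t}} .
\]

\emph{Recursion.} Integrate over $[\epsilon^2,1)$, noting that
$\E u_t(W)\to\Phi(A)$ as $t\to1$. Take the supremum over $A$ and apply
Lemma~\ref{lem:smooth} with $t=\epsilon^2$. This gives
\[
\Delta_n\le\frac{C_0\theta T^3}{\epsilon}\,\Delta_n+C\theta T^5\log n+CT^2\epsilon ,
\]
where $C_0\ge1$ does not depend on $\epsilon$. If $2C_0\theta T^3>1/2$, the
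proposition is trivial. Otherwise choose $\epsilon=2C_0\theta T^3$. The first term is
then $\Delta_n/2$, and we conclude that $\Delta_n\le C\theta(\log n)^{7/2}$.
\end{proof}

\end{document}
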